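\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{tikz}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\tikzset{agent/.style={draw,circle,fill,inner sep=2pt}}

\title{Weakly Stable Matching with Multilayer Approval Preferences:\\ A Short Hardness Proof with Layers as Truth Values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider matching markets with $\ell$ layers, in each of which every agent approves some other agents. Bentert, Boehmer, Heeger, and Koana proved that, for each $\ell\ge2$, it is NP-hard to decide whether some matching is weakly stable in all layers. Their theorem holds for bipartite approvals with at most three approvals per agent and layer, both when approvals are symmetric and when, without symmetry, one side never changes its approvals. We give a shorter proof of the whole theorem. In our reduction, a Boolean variable is a single agent, and its value is the layer in which this agent is happy. Recovering a satisfying assignment then takes one use of the pigeonhole principle. The result is also slightly stronger: each agent approves at most three agents in all layers together.
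\end{abstract}

\section{Introduction}

In a matching market, agents often judge possible partners by several criteria. Chen et al.~\cite{CNS} modeled this by giving each agent one preference relation per \emph{layer}. Bentert et al.~\cite{BBHK} studied the case where, in each layer, an agent just names the agents it approves. A matching is \emph{weakly stable} in a layer if no two agents approve each other there while both lack an approved partner.

For one layer, such a matching can be built greedily. The central hardness theorem of Bentert et al.~\cite[Theorem~1]{BBHK} says that for two or more layers it is NP-hard to decide whether one matching is weakly stable in all of them. This remains true in a bipartite market where one side has the same approvals in every layer. The corresponding problem for strict preferences is polynomial-time solvable~\cite[Proposition~6.3]{CNS}, so approvals can make a problem harder. We give a simpler proof of this theorem.

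\subsection{Related Work}

For strict preferences, Chen et al.~\cite{CNS} showed that stability in all layers is NP-hard to decide already for two layers. Miyazaki and Okamoto~\cite{MO} proved this for two layers and preference lists of length at most four. We use neither result.

The closest work, and the simplest earlier proof that we know, is that of Bentert et al.~\cite{BBHK}. (Theorem numbers and comparisons refer to its arXiv version.) They reduce from a restricted form of \textsc{3-Sat}, using four agents per variable and five per clause. To recover an assignment, they first show that stability forces all agents of a variable gadget to be matched within that gadget. They then show a similar statement for two agents of each clause gadget.

We keep their idea for clauses, namely that three literal occurrences compete for two partners. A similar count underlies the clause triangles in the textbook reduction to \textsc{Vertex Cover}~\cite{GJ}. Two further devices come from Bentert et al.: extending the approvals of one side to all layers, and copying the two layers evenly to treat pair and individual stability.

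\subsection{Our Contributions}

We remove the variable gadget. An agent whose approval sets in two layers are disjoint can have an approved partner in at most one of them, so this agent alone can store a truth value. We let it approve its positive occurrences in the first layer and its negative occurrences in the second. This simplifies the proof in two ways.

First, no part of the matching has to be forced. The earlier construction must keep the agents of a variable from being matched into a clause gadget. In ours, such a pair is harmless, since it sets the variable so that the clause is satisfied. Both forcing arguments disappear, and it suffices to note that some occurrence in each clause is left over.

Second, one argument covers both parts of the theorem, for symmetric approvals and for an unchanging side. It relies only on the NP-hardness of \textsc{3-Sat}.

In addition, each of our agents approves at most three agents in total, compared with up to four in the earlier construction. The same instances give the hardness of pair and individual weak stability for $\lceil\ell/2\rceil<\alpha\le\ell$ from~\cite[Theorem~2]{BBHK}. We do not revisit the results of Bentert et al.\ on strong and super stability.

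\section{Preliminaries}

\paragraph{Preferences and Matchings.}
An instance consists of a finite set of agents and layers $1,\dots,\ell$. In each layer, each agent \emph{approves} a set of other agents. Approvals are \emph{symmetric} if in every layer all approvals are mutual. They are \emph{bipartite} if the agents can be split into two sides such that no agent ever approves an agent on its own side. A \emph{matching} is a set of disjoint pairs of agents, who need not approve each other. Given a matching, an agent is \emph{happy} in layer~$i$ if it has a partner whom it approves in layer~$i$, and \emph{unhappy} in layer~$i$ otherwise.

\paragraph{Notions of Stability.}
Two agents \emph{block} a matching~$M$ in layer~$i$ if, in that layer, they approve each other and both are unhappy. If no pair blocks $M$ in layer~$i$, then $M$ is \emph{weakly stable} in layer~$i$. \textsc{All-Layers Weak Stability} asks whether some matching is weakly stable in every layer.

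Let $1\le\alpha\le\ell$. A matching~$M$ is \emph{$\alpha$-pair weakly stable} if each pair of agents fails to block it in at least $\alpha$ layers. It is \emph{$\alpha$-individually weakly stable} if each pair outside~$M$ has a member who, in each of at least $\alpha$ layers, is happy or does not approve the other member. The second notion implies the first. \textsc{Pair Weak Stability} and \textsc{Individual Weak Stability} ask whether such matchings exist.

\paragraph{Satisfiability.}
We view a clause as a nonempty set of literals. \textsc{Satisfiability} is NP-hard even if each clause has at most three literals and each variable occurs at most three times~\cite{Tovey}. For completeness, we recall Tovey's reduction from \textsc{3-Sat}. If a variable has $k>3$ occurrences, replace them by new variables $x_1,\dots,x_k$ and add the clauses $\bar x_1\vee x_2,\ \bar x_2\vee x_3,\ \dots,\ \bar x_k\vee x_1$. These clauses hold exactly when all $x_j$ are equal, and each $x_j$ occurs three times.

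\section{Weak Stability}

\paragraph{All-Layers Stability.}
The following statement contains Theorem~1 of Bentert et al.~\cite{BBHK}, where the bound of three is imposed on each layer separately.

\begin{theorem}\label{thm:main}
For each $\ell\ge2$, \textsc{All-Layers Weak Stability} is NP-hard for bipartite approvals in which each agent approves at most three agents in all layers together. This holds under either one of the following additional restrictions:
\begin{enumerate}
\item[(a)] approvals are symmetric;
\item[(b)] each agent on one side approves the same agents in all layers.
\end{enumerate}
\end{theorem}

\begin{proof}
Repeating a layer affects neither the answer nor the restrictions, so we may assume that $\ell=2$. Take a formula with at most three literals per clause and at most three occurrences per variable. The agents are
\begin{itemize}
\item the \emph{variables},
\item the \emph{occurrences} $(c,z)$, one for each clause~$c$ and literal $z\in c$, and
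\item $|c|-1$ \emph{helpers} for each clause~$c$.
\end{itemize}
The \emph{layer of an occurrence} is $1$ if its literal is positive and $2$ if it is negative. In both layers, all helpers of a clause approve all occurrences of that clause, and vice versa. A variable approves each of its occurrences only in the layer of that occurrence. For~(a), an occurrence approves its variable only in this same layer; for~(b), it does so in both layers. There are no other approvals (see Figure~\ref{fig:construction}).

The occurrences form one side of a bipartition, every agent approves at most three agents in total, and the respective restriction holds. The rest of the proof applies to both versions.

\medskip
\noindent\textbf{($\Rightarrow$)}
Given a satisfying assignment, \emph{select} in each clause one occurrence whose literal is true, and match the other occurrences of the clause to its helpers. Match each variable that has selected occurrences to one of them.

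Helpers and unselected occurrences are happy in both layers. Hence a blocking pair could only consist of a selected occurrence and its variable, in the layer of that occurrence. But the selected occurrences of a variable are all true and thus have the same layer, and the variable is happy in this layer. So no pair blocks.

\medskip
\noindent\textbf{($\Leftarrow$)}
Given a matching that is weakly stable in both layers, set a variable to true if it is happy in layer~$1$, and to false otherwise. Its two approval sets are disjoint, so a variable that is happy in layer~$2$ is false.

A clause~$c$ has more occurrences than helpers, so one of its occurrences~$o$ is not matched to a helper of~$c$. Let $x$ be the variable of~$o$ and let $i$ be the layer of~$o$. Then $o$ and $x$ approve each other in layer~$i$, so by stability one of them is happy there. If $o$ is happy, then its partner is~$x$, and $x$ is happy as well. In either case $x$ is happy in layer~$i$. Thus the literal of~$o$ is true, and $c$ is satisfied.
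\end{proof}

\begin{figure}[t]
\centering
\begin{tikzpicture}[xscale=1.1]
\node[anchor=east] at (-1.4,2.4) {variables};
\node[anchor=east] at (-1.4,1.2) {occurrences};
\node[anchor=east] at (-1.4,0) {helpers};
\node[agent,label=above:{$u$}] (u) at (0,2.4) {};
\node[agent,label=above:{$v$}] (v) at (2,2.4) {};
\node[agent,label=above:{$x$}] (x) at (5,2.4) {};
\node[agent,label=above:{$y$}] (y) at (8,2.4) {};
\node[agent,label=left:{$(c,u)$}] (o1) at (0,1.2) {};
\node[agent,label=right:{$(c,\bar v)$}] (o2) at (2,1.2) {};
\node[agent,label=right:{$(c,x)$}] (o3) at (4,1.2) {};
\node[agent,label=right:{$(d,\bar x)$}] (o4) at (6,1.2) {};
\node[agent,label=right:{$(d,y)$}] (o5) at (8,1.2) {};
\node[agent] (h1) at (1,0) {};
\node[agent] (h2) at (3,0) {};
\node[agent] (h3) at (7,0) {};
\foreach \h in {h1,h2} \foreach \p in {o1,o2,o3} \draw[thick] (\h)--(\p);
\draw[thick] (o4)--(h3)--(o5);
\draw[very thick,dashed] (u)--(o1) (x)--(o3) (y)--(o5);
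\draw[very thick,dotted] (v)--(o2) (x)--(o4);
\end{tikzpicture}
\caption{The instance for the clauses $c=u\vee\bar v\vee x$ and $d=\bar x\vee y$. Lines are mutual approvals: dashed in layer~$1$ only, dotted in layer~$2$ only, and solid in both.}
\label{fig:construction}
\end{figure}

\paragraph{Pair and Individual Stability.}
The same instances yield the hardness part of~\cite[Theorem~2]{BBHK}, which is stated there for symmetric approvals.

\begin{corollary}\label{cor:pair}
For each $\ell\ge2$ and each $\alpha$ with $\lceil\ell/2\rceil<\alpha\le\ell$, \textsc{Pair Weak Stability} and \textsc{Individual Weak Stability} are NP-hard for bipartite approvals in which each agent approves at most three agents in all layers together. This holds under either restriction (a) or (b) of Theorem~\ref{thm:main}.
\end{corollary}

\begin{proof}
In the construction above, take $\lceil\ell/2\rceil$ copies of layer~$1$ and $\lfloor\ell/2\rfloor$ copies of layer~$2$.

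Suppose that the formula is satisfiable. Consider the matching from the forward direction and any two agents of which one approves the other in some layer. If one of them is a helper or an unselected occurrence, then it is happy in all layers. Otherwise, they are a selected occurrence and its variable, and the variable is happy in every layer in which it approves this occurrence. So the matching is $\ell$-individually weakly stable, and hence $\alpha$-individually and $\alpha$-pair weakly stable.

Suppose that the formula is unsatisfiable. By the backward direction, every matching has a pair that blocks it in one of the two original layers, and thus in all copies of that layer. This pair fails to block in at most $\lceil\ell/2\rceil<\alpha$ layers. So no matching is $\alpha$-pair or $\alpha$-individually weakly stable.
\end{proof}

\section{Conclusion}

Reading the two layers as truth values gives a proof of the NP-hardness of \textsc{All-Layers Weak Stability} with one agent per variable and no forced pairs. The bounds on clause length and on the number of occurrences serve only to limit the number of approvals, and the reduction is correct for every formula in conjunctive normal form. It would be interesting to see whether the same encoding also shortens the hardness proofs of Bentert et al.\ for strong and super stability.

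\end{document}
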